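# The Price of Cardinality in Efficient Top-$k$ Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels an efficient learner must return when some linear classifier always ranks the correct label among its top $k$. For $k=1$, one label suffices. For every $k\ge2$ and every relative margin $\gamma$, we show that convex programming achieves zero error with $\lceil (k-1)/\gamma\rceil$ labels, and that this number is exact. For linear classifiers, and for ReLU networks of any fixed size, it is NP-hard to improve on the accuracy-versus-cardinality curve obtained by guessing among that many labels.

The obstruction extends to richer learners. On top-2 separable data with $\gamma^{-1+o(1)}$ classes, no convex Lipschitz surrogate gains noticeably over a constant predictor, for any continuous kernel and any polynomial norm bound. Any polynomial-time algorithm that beats random guessing on top-2 separable data, for even one fixed number of classes, yields polynomial-size circuits that learn intersections of two halfspaces. Without a margin, $O(kd)$ labels suffice in dimension $d$, whereas under a lattice assumption $f(k)\,d^{o(1)}$ labels do not, for any function $f$.

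## 1 Introduction

A set predictor is judged by how often its set contains the correct label and by how large the set is. Cortes et al. (2024) made this trade-off the object of learning. Their cardinality-aware algorithms first fit a linear classifier with a surrogate loss, and then train a small network to choose how many of its top labels to return.

Their $\mathcal H$-consistency bounds involve minimizability gaps, and they observe that these gaps can be positive even in the most favorable situation. Suppose that the data are *top-$k$ separable*: some linear classifier always places the correct label among its top $k$. For $k=1$, minimizing the logistic loss drives the error to zero. For $k=2$, Yang and Koyejo (2020) showed that it need not, and Cortes et al. note that the same example defeats their other comp-sum losses. The two losses that Yang and Koyejo prove consistent on such data are not convex.

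These observations concern particular losses. They leave open whether any efficient method can exploit top-$k$ separability, and how much additional cardinality it would need. The difficulty is computational, since the sample complexity of list prediction is well understood (Charikar and Pabbaraju, 2023; Pabbaraju, 2026).

We first answer this question exactly for predictors of bounded size, a family that includes the architecture of Cortes et al. at any fixed width. With relative margin $\gamma$, the required cardinality is
$$L^*=\lceil (k-1)/\gamma\rceil ,$$
or the number of classes if that is smaller. It is attained by a convex program derived from a top-$L$ hinge loss (Lapin et al., 2015; Yang and Koyejo, 2020), although that loss is not Bayes-consistent. With $L^*$ or fewer classes, it is NP-hard even to beat random guessing.

We then remove the restriction on size. For kernel methods, we prove unconditionally that the price remains $\gamma^{-1+o(1)}$ at $k=2$. For arbitrary algorithms, we show that any non-negligible advantage over guessing on top-$k$ separable data suffices to learn intersections of $k$ halfspaces. Finally, under a lattice assumption, we show that the price without a margin is polynomial in the dimension.

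The closest earlier results concern binary or noisy classification. Khot and Saket (2011) proved hardness of weakly learning an intersection of two halfspaces by a function of a constant number of halfspaces. Daniely et al. (2014) determined, up to logarithmic factors, the approximation ratio of kernel methods for agnostically learning halfspaces. Representation-independent hardness is known for noisy halfspaces (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023) and for intersections of a growing number of halfspaces (Tiegel, 2024). Statistical query lower bounds are known for multi-class linear classifiers with label noise (Diakonikolas et al., 2025a). We borrow techniques from several of these works and identify them below. In our setting the comparator makes no errors, and its set may contain only two labels.

Section 2 formulates the problem, Section 3 describes the algorithms, and Section 4 states their guarantees together with the lower bounds. The proofs are in the appendices.

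## 2 Set prediction on top-$k$ separable data

**Problem setup.** Inputs lie in $\mathbb R^d$ and labels in $[n]$, with $n>k\ge2$. For $a\in\mathbb R^n$, write $a_{[1]}\ge\dots\ge a_{[n]}$ for its sorted entries. Let $\mathcal H$ be the set of linear classifiers $h(x)=Wx$. Counting ties as errors, the top-$L$ loss is
$$\ell_L(h,x,y)=1\{h(x)_y\le h(x)_{[L+1]}\}.$$
The expected loss of $h$ is $\mathcal E_\ell(h)$, and its infimum over $\mathcal H$ is $\mathcal E^*_\ell(\mathcal H)$. We identify a sample with its empirical distribution.

A set predictor $g\colon\mathbb R^d\to2^{[n]}$ has accuracy and cardinality
$$\operatorname{acc}(g)=\mathbb P(y\in g(x)),\qquad \operatorname{card}(g)=\mathbb E\,|g(x)|.$$
Random guessing achieves $\operatorname{acc}=\operatorname{card}/n$. The size of $g(x)$ may depend on $x$.

**Definition 1.** A distribution is *top-$k$ separable* if there is a matrix $W^*$ such that $a=W^*x$ satisfies $a_y>a_{[k+1]}$ almost surely. For $\gamma\in(0,1)$, it has

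- *relative margin* $\gamma$ if, in addition, $a_y-a_{[k+1]}\ge\gamma\,(a_{[1]}-a_{[k+1]})$ almost surely;
- *Euclidean margin* $\gamma$ if, in addition, $\|W^*\|_{\rm op}\le1$, and almost surely $\|x\|\le1$ and $a_y-a_{[k+1]}\ge\gamma$.

Separability is the top-$k$-$\mathcal H$-realizability of Cortes et al. for linear classifiers. Like top-$k$ prediction itself, the relative margin is unchanged when the scores are shifted or rescaled. Euclidean margin $\gamma$ implies relative margin $\gamma/\sqrt2$.

**Definition 2.** A set predictor has *size* $s$ if $g(x)$ is determined by the signs, in $\{-,0,+\}$, of $s$ affine functions of $x$.

The top-$L$ set of a linear classifier has size at most $n^2$. A ReLU network with a bounded number of units, followed by comparisons of its outputs with one another or with thresholds, has size bounded independently of $d$. Indeed, it has boundedly many activation patterns, and all these quantities are affine once the pattern is fixed.

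## 3 Algorithms

**Averaged hinge loss.** For $L<n$, define
$$\varphi_L(a,y)=\max_{S\subseteq[n]\setminus\{y\},\ |S|=L}\ \frac1L\sum_{j\in S}(a_j-a_y),\qquad \tilde\ell_L(h,x,y)=\big(1+\varphi_L(h(x),y)\big)_+ .$$
This convex loss is the loss $\psi_4$ of Yang and Koyejo (2020), a variant of the top-$k$ hinge loss of Lapin et al. (2015). We use it with $L$ chosen according to the margin.

**Kernel elimination.** For each set of $k+1$ labels, a kernel Perceptron learns to name one label in the set that is incorrect. Starting from $[n]$, the algorithm eliminates labels until $k$ remain.

**Pairwise tournaments.** A linear program decides which comparisons each training example may lose. One halfspace for each pair of classes is fitted to the remaining comparisons. The prediction is the set of classes that lose few matches.

The losses of the first and third predictors depend, through a fixed rule, on $y$ and the signs of at most $n^2$ linear functions. Their VC-dimension is therefore polynomial in $n$ and $d$, and the guarantees stated below for samples imply PAC guarantees.

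## 4 Theoretical guarantees

### 4.1 The exact trade-off for predictors of bounded size

**Theorem 3.** *Let the data be top-$k$ separable with relative margin $\gamma$, and let $L<n$.*

*(a) If $L>(k-1)/\gamma$, then every $h\in\mathcal H$ satisfies*
$$\mathcal E_{\ell_L}(h)\le\mathcal E_{\tilde\ell_L}(h)-\mathcal E^*_{\tilde\ell_L}(\mathcal H).$$

*(b) If $L\ge(k-1)/\gamma$, then a linear classifier with zero top-$L$ loss on a given rational sample can be found in polynomial time.*

The proof is in Appendix A. Part (a) is a linear $\mathcal H$-consistency bound with no minimizability gap, obtained by increasing the cardinality. The next theorem shows that not a single label of this increase can be saved. Write $\bar L=\min\{n,L^*\}$.

**Theorem 4.** *Fix $n>k\ge2$, $\gamma\in(0,1)$, $s\ge1$ and $\epsilon>0$. There is a polynomial-time map from 3-CNF formulas to samples in $\mathbb Q^d\times[n]$ with the following properties.*

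*(a) If the formula is satisfiable, the sample is top-$k$ separable with relative margin $\gamma$.*

*(b) If it is unsatisfiable, every set predictor $g$ of size $s$ satisfies*
$$\operatorname{acc}(g)\le\frac{\operatorname{card}(g)}{\bar L}+\epsilon .$$

The proof is in Appendix B. It follows the strategy of Khot and Saket (2011), combining Label Cover, linear folding and a central limit theorem. The threshold comes from a new family of score distributions. As soon as $N-1<(k-1)/\gamma$, the scores of $N$ classes can obey the margin condition while their mean and covariance are independent of the label.

**Corollary 5.** *Fix $n,k,\gamma$ and assume $\mathrm P\ne\mathrm{NP}$. Consider polynomial-time algorithms that receive a top-$k$ separable sample with relative margin $\gamma$ and return a predictor of bounded size.*

*(a) For each integer $1\le c\le\bar L$, the best accuracy that can be guaranteed at cardinality $c$ is exactly $c/\bar L$.*

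*(b) For $k\le L<n$, a linear classifier with zero top-$L$ loss can always be found if and only if $L\ge L^*$.*

To attain (a), take the lists of length $\bar L$ given by Theorem 3, or all labels if $\bar L=n$. Keep the $c$ positions in the list that most often hold the correct label. For the lower bounds, run the algorithm on the sample of Theorem 4 and evaluate its output. A better guarantee would then decide satisfiability.

### 4.2 Guarantees for convex surrogates with arbitrary kernels

Matching two moments does not defeat nonlinear features. The following lemma matches any number of moments, with only two positive scores and with a margin still of order $1/n$.

**Lemma 6.** *Let $n\ge3$, $D\ge1$ and $\rho=2^{-18D}/n$. There are finitely supported probability measures $\mu_1,\dots,\mu_n$ on the unit ball of $\mathbb R^n$ whose moments of total degree at most $D$ coincide, and which have the following property. Under $\mu_y$, almost surely, $a_y\ge\rho$ and $a_j\le-\rho$ for all $j\ne y$ with at most one exception.*

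**Theorem 7.** *Let $n\ge3$, let $D=\lfloor\frac1{19}\log_2\frac1{\gamma n}\rfloor\ge1$, and let $d\ge1/\gamma$. Let $\Phi$ be any continuous map from the unit sphere of $\mathbb R^d$ to the unit ball of a Hilbert space. There is a top-2 separable distribution on the sphere, with Euclidean margin $\gamma$ and uniform labels, such that*
$$\mathbb E\,\psi(h(x),y)\ \ge\ \inf_{b'\in\mathbb R^n}\mathbb E\,\psi(b',y)\;-\;2^{-D^2}\|\Theta\|_{\rm op}$$
*for every hypothesis $h=\Theta\Phi+b$ and every loss $\psi(a,y)$ that is convex and 1-Lipschitz in $a$.*

Both proofs are in Appendix C. The use of geometrically separated scales goes back to lower bounds for intersections of two halfspaces (Minsky and Papert, 1969; Sherstov, 2013; Diakonikolas et al., 2025b). The symmetrization of the kernel follows Daniely et al. (2014). The new ingredient is Lemma 6, which treats $n$ classes simultaneously and loses only one factor of $n$ in the margin.

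Suppose that the norm bound and the inverse optimization tolerance are polynomial in $1/\gamma$. By Theorem 7, a constant predictor is then a near-minimizer on a problem with
$$n=\gamma^{-1}\exp\big(-O(\sqrt{\log(1/\gamma)})\big)$$
equally likely classes. In comparison, the linear kernel attains zero loss $\tilde\ell_L$ with $L=O(1/\gamma)$ and norm $O(1/\gamma)$. Thus no such kernel method improves the cardinality by a power of $\gamma$.

For fixed $\eta\in(0,1)$, guaranteeing cardinality $\gamma^{-1+\eta}$ in this way requires norm, or inverse tolerance, $\exp(\Omega(\log^2(1/\gamma)))$. A kernel algorithm of this order of complexity already attains cardinality $k$.

**Proposition 8.** *On any sequence that is top-$k$ separable with Euclidean margin $\gamma$, kernel elimination predicts sets of size $k$ and makes at most $n^{k+1}\exp(O_k(\log^2(2/\gamma)))$ mistakes.*

The proof, in Appendix A, adapts the rational approximation method of Newman (1964), Beigel et al. (1995), and Klivans and Servedio (2008).

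### 4.3 Guarantees for arbitrary polynomial-time algorithms

We now allow the predictor to be any circuit and assume no margin. A *weak learner for $(k,n)$* is a randomized algorithm with the following property, for some polynomial $p$. On every top-$k$ separable distribution over $\{0,1\}^d\times[n]$, it runs in time $p(d)$ and returns a predictor $g$ with
$$\mathbb E\big[\operatorname{acc}(g)-\operatorname{card}(g)/n\big]\ge1/p(d).$$

**Theorem 9.** *Suppose that a weak learner for $(k,n)$ exists for some fixed $n>k\ge2$. Then intersections of $k$ halfspaces over $\{0,1\}^d$ are distribution-free PAC learnable in polynomial time, with polynomial-length advice depending only on $d$.*

The proof is in Appendix D. To our knowledge, no such learner is known even for $k=2$. Alman et al. (2026) gave the first subexponential algorithm; see also arXiv:2612.19653. Thus, even if the correct label is always among the top two of a million classes, reliably excluding a single class would resolve a long-standing problem.

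The reduction multiplies together independent instances of the intersection problem, so that each negative example eliminates a competitor of the correct label. The final passage from a distinguisher to a learner is a hybrid argument, as in Vadhan (2017).

When the number of classes is much larger than $kd$, separability becomes useful without any margin.

**Proposition 10.** *Given a rational top-$k$ separable sample in dimension $d$, the tournament algorithm runs in time polynomial in $n$ and the input length. It returns a predictor with accuracy one on the sample and with $|g(x)|\le2(k-1)(d+1)+1$ for all $x$.*

The proof, in Appendix A, uses Helly's theorem as in the approximation algorithm of Amaldi and Kann (1998). A polynomial dependence on $d$ is necessary under the following assumption on the continuous learning with errors problem of Bruna et al. (2021).

**Assumption 11.** Let $w$ be a uniformly random unit vector in $\mathbb R^N$. A *planted* sample is a pair $(x,z)$, where $x$ has density $e^{-\pi\|x\|^2}$ and
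$$z=2\sqrt N\langle w,x\rangle+e \bmod 1,$$
with independent noise $e$ of density $Ne^{-\pi N^2e^2}$. In a *null* sample, $z$ is uniform on $[0,1)$ and independent of $x$. For some $c\in(0,1)$, no algorithm running in time $e^{cN}$ distinguishes planted from null samples with advantage $e^{-cN}$ for all large $N$.

Bruna et al. give a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. Tiegel (2024) relies on the exponential hardness of those problems.

**Theorem 12.** *Under Assumption 11, for every $C\ge1$ there are $k$ and $\eta>0$ with the following property. No algorithm running in time $O(d^C)$ achieves*
$$\mathbb E\big[\operatorname{acc}(g)-\operatorname{card}(g)/n\big]\ge d^{-C}$$
*on all top-$k$ separable distributions with $d^\eta\le n\le d$, even when the features have $\operatorname{polylog}(d)$ bits. In particular, for no function $f$ does an algorithm running in time $f(k)\operatorname{poly}(d,n)$ achieve expected accuracy $1/2$ with cardinality $f(k)\,d^{o(1)}$.*

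The proof is in Appendix E. It uses the polynomial decoding idea of Daniely (2016), Diakonikolas et al. (2022), and Tiegel (2023). The decoding errors, which appear as label noise in those works, are absorbed here by the $k-1$ spare positions in the list.

In the constructions for Theorems 7, 9 and 12, the set of classes with positive score contains $y$ and has size at most $k$. These lower bounds therefore also apply when the comparator is a threshold-based classifier, the second family studied by Cortes et al.

## 5 Conclusion

Top-$k$ separability behaves very differently from ordinary separability as soon as $k\ge2$. For predictors of bounded size, we determined the optimal polynomial-time accuracy-versus-cardinality curve and showed that a convex program attains it. For kernel methods, we determined the required cardinality up to a factor $\gamma^{-o(1)}$. For unrestricted learners, we gave two conditional lower bounds. The failure of standard surrogates on separable data thus reflects a computational obstruction, and returning more labels overcomes it.

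## Appendix A. Proofs of the guarantees for the algorithms

### A.1 Proof of Theorem 3

Let $a=W^*x$ and $\Delta=a_y-a_{[k+1]}>0$. At most $k-1$ entries other than $a_y$ exceed $a_{[k+1]}$, and each does so by at most $\Delta/\gamma$. Hence
$$\varphi_L(a,y)\le\Delta\Big(\frac{k-1}{\gamma L}-1\Big).\tag{1}$$
Also, if $\ell_L(h,x,y)=1$, then $L$ other classes score at least as high as $y$, so $\varphi_L(h(x),y)\ge0$. Thus $\ell_L\le\tilde\ell_L$.

**(a)** The right side of (1) is negative. The surrogate loss of $tW^*$ is therefore at most one and tends to zero pointwise as $t\to\infty$. By dominated convergence, $\mathcal E^*_{\tilde\ell_L}(\mathcal H)=0$, and the claim follows.

**(b)** Let the sample be $(x_i,y_i)_{i\le m}$. By (1), the convex cone
$$\mathcal C=\{W:\varphi_L(Wx_i,y_i)\le0\text{ for all }i\}$$
contains $W^*$. It has a linear programming description of polynomial size, because $\varphi_L(a,y)\le0$ exactly when some $t$ satisfies $t+\frac1L\sum_{j\ne y}(a_j-t)_+\le a_y$.

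Let $\delta_{ij}(W)=(Wx_i)_j-(Wx_i)_{y_i}$. For each $\delta_{ij}$ that does not vanish identically on $\mathcal C$, find by linear programming a point of $\mathcal C$ where it is nonzero. Call these points $W_1,\dots,W_r$, with $r\le mn$.

Along $W(t)=\sum_{l}t^lW_l$, each such $\delta_{ij}$ is a nonzero polynomial of degree at most $mn$. Some positive integer $t\le(mn)^2+1$ avoids all their roots. Return $W=W(t)\in\mathcal C$.

If $W$ errs on example $i$, then $L$ other classes score at least as high as $y_i$. Since $\varphi_L\le0$, all of them tie with $y_i$. By the choice of $t$, they also tie with $y_i$ under $W^*$. This is impossible, because $L>k-1$. ∎

### A.2 Proof of Proposition 8

Let $I=\lceil\log_2(1/\gamma)\rceil$ and define
$$P(t)=\prod_{i=0}^I(t+2^{-i})^{2k},\qquad S(t)=P(t)+P(-t),\qquad R(t)=\frac{P(t)}{S(t)}.$$
Then $S(t)\ge P(0)=2^{-kI(I+1)}$, $0\le R\le1$, and $R(t)\ge1/2$ for $t\ge0$. Each $t\in[\gamma,2]$ lies in an interval $[2^{-i},2^{1-i}]$ with $0\le i\le I$, on which $|t-2^{-i}|\le(t+2^{-i})/3$. Hence $R(-t)\le9^{-k}$ for such $t$.

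Fix a set $T$ of $k+1$ labels and let $a=W^*x$. For $j\in T$, put
$$q_j=\prod_{i\in T\setminus\{j\}}R(a_i-a_j),\qquad s_j=\Big(\sum_{i\in T}q_i-(k+1)q_j\Big)\prod_{\{i,i'\}\subset T}S(a_i-a_{i'}).$$
The $s_j$ are polynomials in $a$ and sum to zero. Their degrees are at most some $\Delta=O_k(I)$, and their absolute coefficients sum to $2^{O_k(I)}$. Since the rows of $W^*$ have norm at most one, we can write $s_j=\langle\theta_j^*,\Phi(x)\rangle$, where $\Phi(x)=(x^{\otimes l})_{0\le l\le\Delta}$ and $\|\theta^*_j\|\le2^{O_k(I)}$.

Suppose that $y\in T$. A label $j\in T$ of lowest score has $a_j\le a_y-\gamma$, so $q_y\le9^{-k}$. It also has $q_j\ge2^{-k}$. Since $(k+1)9^{-k}\le2^{-k-1}$, we obtain $s_y\ge2^{-O_k(I^2)}$.

The Perceptron for $T$ maintains $\theta=(\theta_j)_{j\in T}$, initially zero, and eliminates a label minimizing $\langle\theta_j,\Phi(x)\rangle$. When it eliminates the correct label $y$, it adds to $\theta$ the vector
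$$v=\Big(e_y-\tfrac1{k+1}\mathbf 1_T\Big)\otimes\Phi(x).$$
At that moment $\langle\theta,v\rangle\le0$, $\langle\theta^*,v\rangle=s_y$ and $\|v\|^2\le\Delta+1$. The Perceptron bound gives $2^{O_k(I^2)}$ updates. Every mistake of the algorithm causes an update for one of at most $n^{k+1}$ sets $T$. ∎

### A.3 Proof of Proposition 10

Associate a vector $w_{cc'}\in\mathbb R^d$ with each pair of classes, with $w_{c'c}=-w_{cc'}$. Each pair $(i,j)$ with $j\ne y_i$ indexes the inequality $\langle w_{y_ij},x_i\rangle>0$. A *conflict* is an infeasible set of at most $d+1$ inequalities concerning a single pair of classes. Consider the polytope
$$Z=\Big\{z\ge0:\ \sum_jz_{ij}\le k-1\text{ for all }i,\quad\sum_{(i,j)\in F}z_{ij}\ge1\text{ for all conflicts }F\Big\}.$$
It contains the point $z_{ij}=1\{(W^*x_i)_j\ge(W^*x_i)_{y_i}\}$.

Run the ellipsoid method on $Z$ (Grötschel et al., 1988). At a query point $z$, first check nonnegativity and the constraints $\sum_jz_{ij}\le k-1$. If these hold, retain the inequalities with $z_{ij}<1/(d+1)$, and stop if they are feasible.

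If they are infeasible, extract a minimal infeasible subsystem by linear programming. It concerns one pair of classes, and by Helly's theorem it has at most $d+1$ members. It is therefore a conflict whose constraint $z$ violates, and we return that constraint. Since $Z$ is nonempty, the procedure stops in polynomial time.

Take a solution of the retained inequalities. At an input $x$, let $c$ beat $c'$ when $\langle w_{cc'},x\rangle>0$, resolving ties by index. At $x_i$, the label $y_i$ loses at most $B=(k-1)(d+1)$ matches.

Let $g(x)$ be the set of classes that lose at most $B$ matches. Within $g(x)$, the average number of losses is $(|g(x)|-1)/2$. Hence $|g(x)|\le2B+1$. ∎

## Appendix B. Proof of Theorem 4

Write $N=\bar L\ge k$. If $N=k$, output the sample with $x=1$ and $y$ uniform in $[k]$, which satisfies both conclusions. From now on assume $N\ge k+1$. Let $V=\{a\in\mathbb R^N:\sum_ja_j=0\}$, and let $\Pi$ be the orthogonal projection onto $V$.

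### B.1 Score distributions

**Lemma 13.** *There are finitely supported distributions $\nu_1,\dots,\nu_N$ on $V$, with rational atoms and probabilities, that have mean zero and a common covariance $\sigma^2\Pi$ with $\sigma>0$. Every atom $a$ of $\nu_y$ satisfies*
$$a_y-a_{[k+1]}\ge\gamma\,(a_{[1]}-a_{[k+1]})>0.$$

*Proof.* Since $k+1\le N\le L^*$, the number $p=(k-1)/(N-1)$ lies in $(\gamma,1)$. For a rational $\theta\in[\gamma,p)$ and a uniformly random $(k-1)$-subset $T$ of $[N]\setminus\{y\}$, let
$$u=\Pi(\theta e_y+\mathbf 1_T),\qquad v=\Pi e_y .$$
All positive multiples of $u$ and $v$ satisfy the margin condition.

Put $Q(a)=a_y^2-\|a\|^2/N$. Then
$$u_y=\frac{N-1}N(\theta-p)<0,\qquad v_y>0,\qquad Q(v)=\frac{(N-1)(N-2)}{N^2}>0.$$
Two entries of $u$ differ by one, so $\|u\|^2\ge1/2$. Choosing $\theta$ close to $p$ thus makes $Q(u)<0$. Neither $u_y$ nor $Q(u)$ depends on $T$.

Let $\xi=u$ with probability $1-q$ and $\xi=tv$ with probability $q$, where
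$$t=\frac{|Q(u)|\,v_y}{Q(v)\,|u_y|},\qquad \frac q{1-q}=\frac{|u_y|}{t\,v_y}.$$
These choices give $\mathbb E\xi_y=0$ and $\mathbb EQ(\xi)=0$.

The entries other than $\xi_y$ are exchangeable, and all entries sum to zero. It follows that $\mathbb E\xi=0$ and that all entries have the same second moment $\omega>0$. Expanding $\mathbb E[\xi_y\sum_j\xi_j]=0$ gives $\mathbb E\xi_y\xi_j=-\omega/(N-1)$ for $j\ne y$. Expanding $\mathbb E[\xi_i\sum_j\xi_j]=0$ for $i\ne y$ gives the same value for the remaining off-diagonal entries. Take $\nu_y$ to be the law of $\xi$. ∎

### B.2 The reduction

A Label Cover instance is a bipartite graph in which each edge $e=(v,u)$ carries a map $\pi_e$ from a left alphabet to a right alphabet. An assignment $\chi$ satisfies $e$ if $\pi_e(\chi(v))=\chi(u)$.

We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\delta>0$ there are a constant $t$ and a polynomial-time reduction from 3-SAT to biregular instances with alphabets of size at most $t$. Satisfiable formulas yield fully satisfiable instances. Unsatisfiable formulas yield instances in which no assignment satisfies more than a $\delta$ fraction of the edges.

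Following Khot (2002), we make the instance smooth. For a constant $J$, the new left vertices and left symbols are $J$-tuples of old ones. A random edge is drawn by choosing a uniform tuple $v$, a uniform position $j$, and a uniform old edge at $v_j$. Its right endpoint records $j$ and the tuple with $v_j$ replaced by its neighbor. Its map applies the old map in position $j$ and is the identity elsewhere.

Full satisfiability is preserved. So is the bound $\delta$, as one sees by conditioning on $j$ and the other entries of the tuple. In addition:

- Every fiber of every $\pi_e$ has at most $t$ elements.
- For fixed $v$ and distinct symbols $i,i'$, a random edge at $v$ has $\pi_e(i)=\pi_e(i')$ with probability at most $1/J$.

The constants $\delta$ and $J$ will be chosen below.

Consider arrays $f=(f_{v,i})$ with entries in $V$, indexed by left vertices $v$ and left symbols $i$. Let $U$ be the subspace of arrays such that, for every right vertex $u$ and right symbol $b$, the sum
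$$\sum_{i\in\pi_e^{-1}(b)}f_{v,i}$$
is the same for all edges $e=(v,u)$ at $u$. The orthogonal projection $P_U$ onto $U$ is rational and computable in polynomial time.

To generate an example, choose $y\in[N]$ and a left vertex $v$ uniformly. Draw independent $\xi_i\sim\nu_y$, one for each left symbol. Let $z_{v,i}=\xi_i$, and let $z$ vanish at all other vertices. Output $x=(P_Uz,1)$ with label $y$. The alphabet has constant size, so this is the empirical distribution of a sample computable in polynomial time.

**Completeness.** Suppose that $\chi$ satisfies every edge. For $c\in[N]$, the array $f^c_{v,i}=1\{i=\chi(v)\}\,\Pi e_c$ belongs to $U$. The scores $\langle f^c,P_Uz\rangle=\langle f^c,z\rangle$ form the vector $\xi_{\chi(v)}$. Give the classes outside $[N]$ a constant score below all possible entries of this vector. Lemma 13 then proves (a).

### B.3 Soundness

Suppose that $g$ has size $s$ and $\operatorname{acc}(g)>\operatorname{card}(g)/N+\epsilon$. We construct an assignment satisfying more than a $\delta$ fraction of the edges.

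The affine functions defining $g$ have the form $\langle f^r,z\rangle+b_r$ with $f^1,\dots,f^s\in U$. For $c\in\mathbb R^s$, define
$$A_{v,i}\,c=\sum_rc_rf^r_{v,i},\qquad\|c\|_v^2=\sum_i\|A_{v,i}c\|^2,\qquad\lambda_{v,i}=\max_{\|c\|_v\le1}\|A_{v,i}c\|.$$
Let $G_v=\sum_iA_{v,i}^\top A_{v,i}$, and take its inverse square root on its range. Then $\lambda_{v,i}=\|A_{v,i}G_v^{-1/2}\|_{\rm op}$, and hence
$$\sum_i\lambda_{v,i}^2\le\operatorname{rank}G_v\le s.\tag{2}$$
Call $v$ *heavy* if some $\lambda_{v,i}\ge\tau$, where $\tau$ is chosen in the first step.

**Step 1: many vertices are heavy.** We use the following theorem of Bentkus (2005). Let $Y_i$ be independent centered vectors in $\mathbb R^r$ whose sum has identity covariance. Then the probability that the sum lies in any given convex set differs from the standard Gaussian probability by $O(r^{1/4}\sum_i\mathbb E\|Y_i\|^3)$.

Fix $y$ and a vertex $v$ that is not heavy. Apply the theorem on the range of $G_v$ to
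$$Y_i=\sigma^{-1}G_v^{-1/2}A_{v,i}^\top\xi_i .$$
(If $G_v=0$, then $g(x)$ is constant given $v$, and the conclusion below is immediate.) The $\xi_i$ are bounded, so (2) gives $\sum_i\mathbb E\|Y_i\|^3=O(s\tau)$, with a constant depending only on $N,k,\gamma$.

The prediction $g(x)$ is determined by which of at most $3^s$ convex cells contains $\sum_iY_i$. These cells do not depend on $y$. For sufficiently small $\tau=\tau(N,k,\gamma,s,\epsilon)$, the law of $g(x)$ given $(v,y)$ is thus within total variation distance $\epsilon/4$ of a law independent of $y$.

The variable $1\{y\in g(x)\}-|g(x)\cap[N]|/N$ lies in $[-1,1]$, and it has mean zero when $g(x)$ is independent of $y$. Its conditional mean at a vertex that is not heavy is therefore at most $\epsilon/2$. Its overall mean exceeds $\epsilon$. Hence at least an $\epsilon/2$ fraction of the left vertices are heavy.

**Step 2: heavy symbols survive projection.** We use two thresholds, as in Briët et al. (2015). Let $\beta=\tau/(2s+2)$ and
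$$B_v=\{i:\lambda_{v,i}\ge\beta\},\qquad M_v=\{i:\lambda_{v,i}\ge\beta/t\}.$$
By (2), $|B_v|\le s/\beta^2$ and $|M_v|\le st^2/\beta^2$. Call an edge $e=(v,u)$ *good* if $v$ is heavy and $\pi_e$ is injective on $M_v$. If $J\ge2(st^2/\beta^2)^2$, a random edge is good with probability at least $\epsilon/4$.

By the definition of $U$, the operator $C_{u,b}=\sum_{i\in\pi_e^{-1}(b)}A_{v,i}$ does not depend on the edge $e=(v,u)$. On a good edge, a fiber contains at most one member of $M_v$. The other symbols in the fiber contribute at most $\beta\|c\|_v$ to $\|C_{u,b}c\|$.

For a heavy vertex $v$, choose a symbol $i_v$ and a vector $c_v$ with $\|c_v\|_v=1$ and $\|A_{v,i_v}c_v\|\ge\tau$. Every good edge $e=(v,u)$ then satisfies
$$\|C_{u,\pi_e(i_v)}c_v\|\ge(2s+1)\beta,\qquad\|C_{u,b}\,c_v\|\le2\beta\quad\text{for }b\notin\pi_e(B_v).\tag{3}$$

**Step 3: projections must collide.** Let $e_l=(v_l,u)$, for $l=0,\dots,s$, be good edges at the same right vertex. We claim that the sets $\pi_{e_l}(B_{v_l})$ are not pairwise disjoint.

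Suppose that they are. Put $b_l=\pi_{e_l}(i_{v_l})$, and let $\zeta_l$ be the unit vector in the direction of $C_{u,b_l}c_{v_l}$. By (3), the $(s+1)\times(s+1)$ matrix with entries
$$\langle C_{u,b_l}^\top\zeta_l,\ c_{v_{l'}}\rangle$$
has diagonal entries at least $(2s+1)\beta$. Its other entries are at most $2\beta$ in absolute value. It is therefore invertible. But its entries are inner products of vectors in $\mathbb R^s$, so its rank is at most $s$. This contradiction proves the claim.

**Step 4: decoding.** Draw $u$ as the right endpoint of a random edge, and then draw $s+1$ edges independently, conditioned on that endpoint. By Jensen's inequality, all are good with probability at least $(\epsilon/4)^{s+1}$. By Step 3 and symmetry, the first two have intersecting sets $\pi_e(B_v)$ with probability at least $(\epsilon/4)^{s+1}/(s+1)^2$.

Assign to each left vertex $v$ a uniform symbol of $B_v$. For each right vertex $u$, draw an edge $e'=(v',u)$ and assign to $u$ the image under $\pi_{e'}$ of an independent uniform symbol of $B_{v'}$. Use an arbitrary symbol whenever a set is empty. The expected fraction of satisfied edges is at least
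$$\delta_0=\frac{(\epsilon/4)^{s+1}}{(s+1)^2}\cdot\frac{\beta^4}{s^2}.$$
This number does not depend on $t$ or $J$. Choose $\delta<\delta_0$, which determines $t$, and then choose $J$ as in Step 2. The formula must then be satisfiable, which proves (b). ∎

## Appendix C. Proofs of the kernel lower bound

### C.1 Proof of Lemma 6

**Scales.** Let $\epsilon_0=1/(24n)$, and let $\epsilon_s=s/(24D)$ for $1\le s\le D$. Starting from $p_D=(D+1)^{-1/2}$, define for $s=D,\dots,1$
$$r_s=\epsilon_{s-1}p_s,\qquad p_{s-1}=\epsilon_sr_s .$$
Thus $p_0<r_1<p_1<\dots<r_D<p_D$. Since $\prod_{s=1}^D\epsilon_s=D!/(24D)^D\ge(24e)^{-D}$,
$$p_0\ge\frac{(24e)^{-2D}}{24n\sqrt{D+1}}\ge\rho .$$

Put $m_0=1$ and $m_s=r_1\cdots r_s$. For $0\le s,t\le D$, let $K(s,t)=m_sp_s^{\,t-s}/m_t$. Then $K(t,t)=1$, and
$$K(s,t)=\prod_{i=t+1}^s\frac{r_i}{p_s}\le\prod_{i=t+1}^s\epsilon_{i-1}\quad(s>t),\qquad K(s,t)=\prod_{i=s+1}^t\frac{p_s}{r_i}\le\prod_{i=s+1}^t\epsilon_i\quad(s<t).$$
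In both cases $K(s,t)\le\epsilon_t\,2^{1-|s-t|}$. Therefore $\sum_sK(s,t)\le1+4\epsilon_t$.

Let $\mathcal A$ be the set of nonnegative integer vectors of length $n$ with sum at most $D$. Every $\alpha'\in\mathcal A$ satisfies $\sum_j\epsilon_{\alpha'_j}\le\frac1{24}+\frac1{24}$. Consequently,
$$\sum_{\alpha\in\mathcal A\setminus\{\alpha'\}}\ \prod_jK(\alpha_j,\alpha_j')\le\prod_j(1+4\epsilon_{\alpha'_j})-1\le e^{1/3}-1<\frac25.\tag{4}$$

**Atoms.** Fix $y$. For $\alpha\in\mathcal A$, define $a^{(\alpha)}\in\mathbb R^n$ by $|a^{(\alpha)}_j|=p_{\alpha_j}$, with the following signs. Coordinate $y$ is positive. If $\sum_{j\ne y}\alpha_j$ is odd, one coordinate $j\ne y$ with $\alpha_j$ odd is also positive. All other coordinates are negative.

With these signs, the monomial $a^\alpha=\prod_ja_j^{\alpha_j}$ is positive at $a^{(\alpha)}$. Each atom has the required sign pattern and margin, and $\|a^{(\alpha)}\|^2\le Dp_D^2+np_0^2\le1$.

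**Weights.** Let $m_\alpha=\prod_jm_{\alpha_j}$ and $w_\alpha=m_\alpha/(a^{(\alpha)})^\alpha>0$. Consider the square matrix
$$M_{\alpha',\alpha}=\frac{w_\alpha\,(a^{(\alpha)})^{\alpha'}}{m_{\alpha'}}=\pm\prod_jK(\alpha_j,\alpha'_j).$$
Its diagonal entries equal one. By (4), $M-I$ has norm at most $2/5$ as an operator on $\ell_\infty$. The solution of $Mq=\mathbf 1$ therefore satisfies $\|q-\mathbf 1\|_\infty\le2/3$, so its entries are positive.

Define $\mu_y=\sum_\alpha q_\alpha w_\alpha\,\delta_{a^{(\alpha)}}$. The equation $Mq=\mathbf 1$ says that $\int a^{\alpha'}d\mu_y=m_{\alpha'}$ for every $\alpha'\in\mathcal A$. These moments do not depend on $y$, and the case $\alpha'=0$ shows that $\mu_y$ is a probability measure. ∎

### C.2 Proof of Theorem 7

**The distribution.** Let $\beta=2^{-D-1}$. Draw $a\sim\mu_y$ and, independently, a uniform unit vector $z\in\mathbb R^{d-n}$. Let $P_y$ be the law of the unit vector
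$$\big(\beta a,\ \sqrt{1-\beta^2\|a\|^2}\;z\big).$$
For an orthogonal matrix $O$, draw $y$ uniformly and apply $O$ to a draw from $P_y$. The first $n$ rows of $O^\top$ show that this distribution is top-2 separable with Euclidean margin $2\beta\rho=2^{-19D}/n\ge\gamma$.

The $P_y$ have the same moments up to degree $D$. Indeed, averaging over $z$ annihilates a monomial whose degree in the last $d-n$ coordinates is odd. It turns every other monomial of degree at most $D$ into a polynomial in $a$ of degree at most $D$.

**Averaging the kernel.** Let $m_y(O)=\int\Phi(Ox)\,dP_y(x)$, and let $O$ be Haar distributed. The kernel $\mathbb E_O\langle\Phi(Ox),\Phi(Ox')\rangle$ is continuous, positive semidefinite and rotation invariant. By Schoenberg (1942), it equals $\sum_{l\ge0}b_lG_l(\langle x,x'\rangle)$, where $b_l\ge0$ and $\sum_lb_l\le1$. Here $G_l$ is the degree-$l$ Gegenbauer polynomial for the sphere, normalized by $G_l(1)=1$.

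The terms with $l\le D$ vanish when integrated against $P_y-P_{y'}$. Hence
$$\mathbb E_O\|m_y-m_{y'}\|^2=\sum_{l>D}b_l\iint G_l(\langle x,x'\rangle)\,d(P_y-P_{y'})(x)\,d(P_y-P_{y'})(x').\tag{5}$$

Laplace's formula (Atkinson and Han, 2012, Chapter 2) states that
$$G_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,u\big)^l,$$
where $u$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min\{1,|t|+|u|\}$. Thus $|G_l(t)|\le\mathbb E(|t|+|u|)^{D+1}$ for all $l>D$.

For independent draws $x,x'$ from any two of the $P_y$, equal or not, we have $|\langle x,x'\rangle|\le\beta^2+|\langle z,z'\rangle|$. A coordinate of a uniform unit vector in $\mathbb R^r$ has $L^q$ norm at most $\sqrt{q/r}$ for $q\ge2$. Since $d\ge n2^{19D}$, we have $d-n\ge4(D+1)/\beta^4$. Both $u$ and $\langle z,z'\rangle$ therefore have $L^{D+1}$ norm at most $\beta^2/2$.

By Minkowski's inequality, (5) is at most
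$$4(2\beta^2)^{D+1}\le2^{-2D^2}.$$
Average over $y$ and $y'$, and put $\bar m=\frac1n\sum_ym_y$. Then some $O$ satisfies $\frac1n\sum_y\|m_y-\bar m\|\le2^{-D^2}$. Fix this $O$.

**The surrogate loss.** By Jensen's inequality conditional on $y$, followed by the Lipschitz property,
$$\mathbb E\,\psi(h(x),y)\ge\frac1n\sum_y\psi(\Theta m_y+b,y)\ge\frac1n\sum_y\psi(\Theta\bar m+b,y)-2^{-D^2}\|\Theta\|_{\rm op}.$$
Taking $b'=\Theta\bar m+b$ completes the proof. ∎

## Appendix D. Proof of Theorem 9

An *instance* consists of $k$ affine functions that do not vanish on $\{0,1\}^d$ and two distributions $P^+,P^-$ on the cube. All $k$ functions are positive on the support of $P^+$. At each point in the support of $P^-$, at least one is negative. Every intersection of $k$ halfspaces on the cube can be represented by such functions.

A *tester* is a circuit that receives $M$ independent draws from each of $P^+$ and $P^-$, together with a challenge point, and outputs a bit. Its *advantage* is its acceptance probability on a challenge from $P^+$ minus its acceptance probability on a challenge from $P^-$.

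**Claim.** *There are $M$, $S$ and $1/\alpha$, all polynomial in $d$, such that every finitely supported prior over instances admits a tester of size $S$ with average advantage at least $\alpha$.*

**A separable distribution.** List the $k$-subsets of $[n]$ as $T_1,\dots,T_N$, where $N=\binom nk$ is a constant. Draw $N$ independent instances from the prior. Index the functions of instance $t$ as $\omega_{t,j}$ with $j\in T_t$, and call its distributions $P_t^\pm$.

To generate an example, choose $y$ uniformly and declare every class *alive*. Then, for $t=1,\dots,N$:

1. If $y\notin T_t$ and all classes in $T_t$ are alive, draw $x_t\sim P_t^-$. Otherwise draw $x_t\sim P_t^+$.
2. Declare *dead* each $j\in T_t$ with $\omega_{t,j}(x_t)<0$.

Output $x=\bigotimes_t(1,x_t)\in\{0,1\}^{d'}$, where $d'=(d+1)^N$, with label $y$. The scores
$$a_j=\prod_{t:\,j\in T_t}\omega_{t,j}(x_t)$$
are linear in $x$.

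A negative draw occurs only when all the classes involved are alive. Thus a dead class has exactly one negative factor, and a living class has none. The class $y$ never dies. No $k$ other classes can all survive, because one of them would have died when their set was processed. Hence $a_y>0>a_{[k+1]}$, and the distribution is top-$k$ separable.

**Proof of the claim.** Let $H_r$ be the distribution that follows this rule for $t\le r$ and draws from $P_t^+$ for all $t>r$. Then $H_N$ is separable, while under $H_0$ the label is uniform and independent of $x$.

Let $M=p(d')+1$, and consider the following experiment on $M$ examples. Run the weak learner on the first $M-1$, taking $g\equiv\emptyset$ if it does not return a predictor in time. On the last example $(x,y)$, accept with probability
$$\tfrac12\big(1+1\{y\in g(x)\}-|g(x)|/n\big).\tag{6}$$
The acceptance probability is $1/2$ under $H_0$ and at least $1/2+1/(2p(d'))$ under $H_N$.

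Pass from $H_0$ to $H_N$ in $NM$ steps, each of which changes one example from $H_{r-1}$ to $H_r$. Averaged over the instances, some step changes the acceptance probability by at least $\alpha=1/(2NMp(d'))$.

In the two experiments of this step, consider the instances other than $r$, all labels, all draws $x_t$ with $t\ne r$, and all coins. These are jointly independent of instance $r$ and have the same law in both experiments. By averaging, fix them so that the difference remains at least $\alpha$.

The fixed data determine, for each example, whether $x_r$ comes from $P_r^+$ or from $P_r^-$. The two experiments differ in this choice for a single example, which we treat as the challenge. Hardwiring the fixed data, and negating the output if necessary, gives a tester. Its size is bounded by a polynomial that does not depend on the prior. This proves the claim.

**From testers to a learner.** Let $M'$ be a sufficiently large polynomial in $d$. Consider all pairs of multisets of size $M'$ that are the positive and negative examples of some intersection of $k$ halfspaces. Fix one instance for each pair, with $P^\pm$ uniform on the two multisets. This gives at most $2^{2M'd}$ instances.

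By the claim and the minimax theorem, some distribution over testers of size $S$ has advantage at least $\alpha$ on each of these instances. By Hoeffding's inequality and a union bound, some list of $O(M'd/\alpha^2)$ testers has average advantage at least $\alpha/2$ on each. This list is the advice.

Now consider any distribution labeled by an intersection of $k$ halfspaces. If the probability of a positive label differs from $1/2$ by at least $\alpha/64$, a constant is a weak hypothesis. Otherwise, draw $M'$ positive and $M'$ negative examples.

Choose a random tester from the list and fix its $2M$ auxiliary inputs by drawing from these multisets. With probability at least $\alpha/4$, the resulting function of the challenge has empirical advantage at least $\alpha/4$. Repeated trials therefore find such a function with high probability.

All functions obtained in this way are described by $O(S\log S+Md)$ bits, a bound independent of $M'$. For sufficiently large polynomial $M'$, uniform convergence shows that the function found has true advantage at least $\alpha/8$ with high probability. Its error is then at most $\frac12-\frac\alpha{16}+\frac\alpha{64}$.

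Choosing between this function and the constants on a validation sample gives a distribution-free weak PAC learner. Boosting (Schapire, 1990) completes the proof. ∎

## Appendix E. Proof of Theorem 12

Fix a small constant $\theta>0$, and let $N$ tend to infinity. Put
$$T=\lceil\theta N\rceil,\qquad n=\lceil e^{\theta^2N/4}\rceil,\qquad k=\lceil3/\theta^2\rceil .$$

**Examples.** Choose $y\in[n]$ uniformly and take $n$ fresh samples $(x_j,z_j)$ from the source in Assumption 11. For each $j\ne y$, replace $z_j$ by $z_j+\frac12\bmod1$. Clip all coordinates to $[-N,N]$ and round them to multiples of $N^{-2}$, obtaining $(\hat x_j,\hat z_j)$.

The features are all monomials of degree at most $4T+2$ in $(\hat x_j,\hat z_j)$, for each $j$ separately. Their number is
$$d=n\binom{N+4T+3}{4T+2}=e^{O(\theta\log(1/\theta)N)}.$$
Each feature has $\operatorname{poly}(N)=\operatorname{polylog}(d)$ bits, and $d^\eta\le n\le d$ for some $\eta=\eta(\theta)>0$. For null samples, the features are independent of $y$.

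**Separability for planted samples.** Fix $w$. Define
$$u_j=2\sqrt N\langle w,\hat x_j\rangle-\hat z_j,\qquad a_j=\prod_{i=-T}^{T}\Big(\big(u_j-i-\tfrac12\big)^2-\tfrac1{16}\Big).$$
The scores $a_j$ are linear in the features.

Except with probability $e^{-\Omega(N^2)}$, no coordinate is clipped and all noise terms have magnitude at most $1/8$. Rounding then changes each $u_j$ by at most $3/N$. On this event, $u_y$ is within $1/5$ of an integer, so every factor of $a_y$ is positive. For $j\ne y$, the number $u_j$ is within $1/5$ of $i+\frac12$ for some integer $i$.

Call $j$ *exceptional* if $2\sqrt N|\langle w,x_j\rangle|>T-2$. If $j\ne y$ is not exceptional, then $|i|\le T$. Exactly one factor of $a_j$ is then negative, so $a_j<0$.

The indices are exceptional independently, each with probability at most
$$2e^{-\pi(T-2)^2/(4N)}\le e^{-3\theta^2N/4}.$$
The probability that at least $k$ indices are exceptional is therefore at most
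$$\big(ne^{-3\theta^2N/4}\big)^k\le\big(2e^{-\theta^2N/2}\big)^k\le e^{-N}.$$
Hence $a_y>0>a_{[k+1]}$ with probability at least $1-2e^{-N}$. The planted distribution is thus within total variation distance $2e^{-N}$ of a top-$k$ separable distribution.

**The distinguisher.** Suppose that a learner with the running time and guarantee in the statement exists. Run experiment (6) with it. The acceptance probability is $1/2$ for null samples. For planted samples it is at least
$$\tfrac12+\tfrac12d^{-C}-O(d^Ce^{-N}).$$
The experiment takes time $d^{O(C)}$.

Choose $\theta$ so small that $C\theta\log(1/\theta)$ is a sufficiently small multiple of $c$. For large $N$, the running time is then at most $e^{cN}$ and the advantage is at least $e^{-cN}$. This contradicts Assumption 11.

For the last assertion, choose $C$ according to the polynomial in the running time. The resulting $k$ is a constant, and $f(k)\,d^{o(1)}/n\to0$. Expected accuracy $1/2$ would therefore give a constant advantage over guessing. ∎

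## Appendix F. Future work

The exact threshold $\lceil(k-1)/\gamma\rceil$ is proved for predictors of bounded size, and we do not claim it for unrestricted ones. Theorem 12 allows arbitrary predictors, but its value of $k$ grows with the exponent of the running time. Theorem 9 covers $k=2$, but it gives hardness only if intersections of two halfspaces are hard to learn. A superpolynomial lower bound at $k=2$ from a standard cryptographic assumption remains open, as does the exact power of $d$ between Theorem 12 and Proposition 10.
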